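# Speed Limits for the Aperture Problem in the Motion Coherence Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The motion coherence theory of Yuille and Grzywacz penalizes speed as well as roughness, so one expects it to underestimate the speed of a rigid translation. We ask how fast the computed motion can be when the translating pattern is arbitrary and only normal velocities are measured. With first-order smoothing, the velocities computed for images are dense in a disk, and the sharp limit is twice the true speed. With higher-order smoothing, given by an everywhere convergent series with coefficients $c_m\ge0$ and $c_0=1$, a finite limit exists if and only if $c_m\le B^{2m}/(2m)!$ for some $B$. We determine it up to absolute constants when $c_1^2\le4c_2$. If there is no finite limit, as for the Gaussian interaction, then every field of finite smoothness cost is approximately the computed motion of some pattern translating with any prescribed nonzero velocity. For the Gaussian, the largest error grows as the square root of the logarithm of the amount of data. The higher-order results hold both for images and for contours made of finitely many arcs.

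## 1 Introduction

A moving edge seen through a small window reveals only the component of its velocity normal to itself. The theories of Horn and Schunck [2] and Hildreth [3] supply the missing component by smoothing, and a rigid translation always minimizes their cost functions. Human observers do less well, since a translating curve can appear to deform [4]. The motion coherence theory [1] accounts for such errors through a term that penalizes the velocity itself. A preference for slow motion is also central to later Bayesian models [5, 6].

Yuille and Grzywacz prove that this term prevents exact recovery of a translation [1, appendix D]. They report that their solutions are slower than the true motion and usually close to it. For the model of [6], which estimates one velocity for the whole display, slowing is guaranteed. Its estimate of a velocity $U$ has the form $(A+1)^{-1}AU$ with $A$ positive semidefinite, so it lies in the disk whose diameter joins $0$ to $U$.

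We ask what replaces this disk when a whole velocity field is computed. Can a rigid translation look faster than it is, and by how much? The answer depends on the high-order smoothing coefficients, which have little visible effect on the interaction between two isolated measurements. Either there is a speed limit valid for all patterns, or the theory can be made to compute nearly any motion from a rigid translation. The Gaussian interaction chosen in [1] is of the second kind.

We know of no earlier treatment of this question. Well-posedness of quadratic flow functionals for a fixed image was studied by Schnörr [7]. The closest other work concerns scalar data. Uniform bounds for interpolation with certain finitely smooth kernels are known for quasi-uniform sites [8], while Gaussian interpolation has a Runge phenomenon [9]. Stein [10] studies the failure of nearby data to screen distant data, and Cai, Chow, and Xi [11] give estimates of the Gaussian posterior covariance that depend on the sites. Karvonen and Oates [12] trace the brittleness of the Gaussian kernel to analyticity. Our bounds make no assumption on the arrangement of the data. Our dividing line is also different, since some analytic kernels have a finite speed limit.

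Section 2 formulates the problem. Section 3 solves it for first-order smoothing, section 4 treats higher orders, and section 5 discusses the results. The longer proofs are in the appendices.

## 2 The Problem

Let
$$p(t)=\sum_{m\ge0}c_mt^{2m},\qquad c_0=1,\quad c_m\ge0 .$$
We assume throughout that the series converges for all $t$ and is not constant. The smoothness cost of [1] is
$$\|v\|^2=\sum_m c_m\int (D^mv)^2=\frac1{4\pi^2}\int p(|\omega|)\,|\hat v(\omega)|^2\,d\omega . \tag{1}$$
Let $H$ be the Hilbert space of real vector fields on the plane for which this is finite. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1$ and $L^2$ norms. The *spectrum* of a function is the support of its Fourier transform.

The operator is of *first order* if $c_m=0$ for all $m\ge2$, and of *higher order* otherwise. In the second case the interaction $G$, defined by $\hat G(\omega)=1/p(|\omega|)$, is continuous. Fields in $H$ then vanish at infinity, the unit ball of $H$ is equicontinuous, and
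$$|v(x)|^2\le G(0)\|v\|^2,\qquad G(0)=\frac1{2\pi}\int_0^\infty\frac{t\,dt}{p(t)} . \tag{2}$$

Fix any smoothing weight $\lambda>0$. A *display* is either a contour or an image, and we describe it by a matrix-valued measure $\mu$.

- A *contour* is a finite union of disjoint smooth compact arcs, with unit normal $n$. It has $\mu=\lambda^{-1}nn^Tds$.
- An *image* is a smooth function $I$ of compact support. It has $\mu=\lambda^{-1}\nabla I\,\nabla I^Tdx$.

The *mass* of the display is $\int\operatorname{tr}d\mu$. If the display translates with velocity $U\neq0$, then equations (10) and (13) of [1], divided by $\lambda$, both become
$$E(v)=\int (v-U)^Td\mu\,(v-U)+\|v\|^2 . \tag{3}$$
We call the unique minimizer $v$ the *percept*. Since $E$ is quadratic,
$$E(f)-E(v)=\|f-v\|^2+\int(f-v)^Td\mu\,(f-v)\qquad(f\in H). \tag{4}$$

Define the *error radius*
$$R=\sup\frac{|v(x)-U|}{|U|},$$
where the supremum is over all displays, points $x$, and velocities $U\ne0$. For first-order operators we consider images only. The supremum of the ratio of computed to true speed lies between $R-1$ and $R+1$, so there is a speed limit exactly when $R<\infty$. By linearity and rotation invariance, we take $U=(-1,0)$ in all proofs.

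The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 3 First-Order Smoothing

This is the theory of Horn and Schunck with a penalty on speed added.

**THEOREM 1.** For a first-order operator, the closure of the set of velocities $v(x)$ computed for images translating with velocity $U$ is the disk $|v-U|\le|U|$. Thus the computed motion never has a component opposite to $U$, and the supremum of its speed is $2|U|$.

*Proof.* Rescale so that $c_1=1$, and put $w=v-U$. For $\mu=A\,dx$, the Euler–Lagrange equation is
$$(1-\nabla^2)v+Aw=0 . \tag{5}$$
Test it against $\psi=(1-1/|w|)_+\,w$. This is a monotone Lipschitz function of $v$ that vanishes at $v=0$. Hence $\psi\in H$ and $\nabla v:\nabla\psi\ge0$. Also $\psi^TAw\ge0$ and $v\cdot\psi\ge(|w|-1)_+^2$. Therefore $|w|\le1$.

For the converse, consider finite sums $A=\sum_{j\ge1}a_j^2n_jn_j^T$, with $a_j\in C_c^\infty$ and constant unit vectors $n_j$. The images
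$$I_N=\sqrt{2\lambda}\,\sum_j a_j(x)\,\frac{\sin(jN\,n_j\cdot x)}{jN}$$
have uniformly bounded matrices $\lambda^{-1}\nabla I_N\nabla I_N^T$, supported in a fixed compact set and converging weakly to $A$. By (5), their percepts are bounded in the Sobolev space $W^{2,2}$. Every limit point solves (5) for $A$, so the percepts converge locally uniformly to the percept of $A$.

Let $\mathcal W$ be the closure of the set of values of $w$ for all such sums $A$. It suffices to show that $\mathcal W$ contains the unit disk. Taking $A=0$ gives $-U\in\mathcal W$.

We claim that $\mathcal W$ is preserved by orthogonal projection onto any line through the origin. Fix $A$, with smooth percept $v$, and a point, which we may take to be $0$. Let $\tau,n$ be orthonormal. Add $a_\rho^2nn^T$ to $A$, where $a_\rho$ is supported in $|x|\le\rho$ and $\int a_\rho^2=1$. Call the new percept $v_\rho=U+w_\rho$.

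A point of the plane has zero capacity. So there are cutoffs $\zeta_\rho$, equal to $1$ on $|x|\le\rho$ and supported in the unit disk, with $\|\zeta_\rho\|\to0$ as $\rho\to0$. The field $v-\zeta_\rho w$ pays nothing for the new measurements. By (4),
$$\|v_\rho-v\|^2+\int a_\rho^2(n\cdot w_\rho)^2\le E(v-\zeta_\rho w)-E(v)\to0 .$$
In particular $n\cdot w_\rho(x_\rho)\to0$ at some points with $|x_\rho|\le\rho$.

The new term is absent from the $\tau$ component of (5), so
$$(1-\nabla^2)\,\tau\cdot(v_\rho-v)=-\tau\cdot A(v_\rho-v).$$
The right side tends to zero in $L^2$. Hence $\tau\cdot(v_\rho-v)\to0$ uniformly, and $w_\rho(x_\rho)\to(\tau\cdot w(0))\tau$. This proves the claim.

Now apply $N$ successive projections, each turning the vector through an angle $\Theta/N$. They turn it through $\Theta$ and multiply its length by $\cos^N(\Theta/N)$, which tends to $1$. Thus $\mathcal W$ contains the unit circle, and one more projection gives the whole disk. ∎

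The last step is the familiar rotation of light by a stack of polarizers, related to the Zeno effect [13]. Here nested patches of grating act as polarizers on the error. They turn an underestimate of speed into an overestimate of nearly the same size.

## 4 Higher-Order Smoothing

The error radius is governed by the length
$$\ell=\sup_{t>0}\frac{p'(t)}{p(t)}\in(0,\infty].$$
We will often use the following consequence of Jensen's inequality with weights $c_mT^{2m}/p(T)$:
$$p(t)\ge p(T)\,(t/T)^{d},\qquad d=Tp'(T)/p(T),\qquad t,T>0. \tag{6}$$

### 4.1 The Speed Limit

**THEOREM 2.** For every higher-order operator and every $\lambda$,
$$c\,\ell\,\sup_{t>0}\frac{t}{\sqrt{p(t)}}\;\le\;R\;\le\;7\,\ell\left(\int_0^\infty\frac{t\,dt}{p(t)}\right)^{1/2}. \tag{7}$$
The lower bound holds for contours alone and for images alone.

*Proof.* Appendix B gives the upper bound, by the method of Combes and Thomas [14]. Appendix C gives the lower bound. ∎

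The idea of the lower bound is as follows. Consider contours that are nearly parallel to $U$ and carry a faint ripple of frequency $T$. Any error in the velocity along them forces a ripple in the velocity across them. If the error varies in space, this ripple acquires sidebands above $T$, where $p$ is much larger. The error is therefore stiff over a distance $p'(T)/p(T)$, and the ripple amplitude dictates its profile. The penalty on speed acts on the whole stiff region, and can sustain a large error in a small part of it.

**COROLLARY 1.** A speed limit exists if and only if there is a $B$ such that
$$c_m\le B^{2m}/(2m)!\quad\text{for all } m. \tag{8}$$

*Proof.* By theorems 1 and 2, $R$ is finite exactly when $\ell$ is. If (8) holds, then $p(t)\le e^{Bt}$. Taking $t=eT$ in (6) gives $d\le eBT$, so $\ell\le eB$. Conversely, if $\ell<\infty$ then $c_mt^{2m}\le e^{\ell t}$. Taking $t=2m/\ell$ gives (8) with $B=e\ell$. ∎

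**COROLLARY 2.** Suppose the operator is of higher order and $c_1^2\le4c_2$. Define $t_0>0$ by $p(t_0)=2$. Then $R\asymp\ell t_0$.

*Proof.* Either $\sum_{m\ge2}c_mt_0^{2m}\ge1/2$, or $c_1t_0^2\ge1/2$ and hence $c_2t_0^4\ge1/16$. In both cases $p(t)\ge(t/t_0)^4/16$ for $t\ge t_0$. The integral in (7) is therefore at most $Ct_0^2$, while the supremum is at least $t_0/\sqrt2$. ∎

This gives the following values, for $n\ge2$.

| Operator | $p(t)$ | $\ell$ | $R$ |
|---|---|---|---|
| First order | $1+t^2$ | $1$ | $1$ |
| Matérn | $(1+t^2)^n$ | $n$ | $\asymp\sqrt n$ |
| Two terms | $1+t^{2n}$ | $\asymp n$ | $\asymp n$ |
| Truncated Gaussian | $\sum_{m\le n}(t^2/2)^m/m!$ | $\asymp\sqrt n$ | $\asymp\sqrt n$ |
| An analytic interaction | $\cosh t$ | $1$ | $\asymp1$ |
| Gaussian | $e^{\sigma^2t^2/2}$ | $\infty$ | $\infty$ |

For the truncated Gaussian we used $p'/p\le\min(t,2n/t)$, together with $p'/p\ge2t/3$ at $t^2=n$.

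### 4.2 Operators Without a Speed Limit

When (8) fails, much more goes wrong than the speed.

**THEOREM 3.** Suppose that (8) fails for every $B$. Fix $\lambda>0$ and $U\ne0$. Then the percepts of contours translating with velocity $U$ are dense in $H$. So are the percepts of images.

*Proof.* The proof is in appendix D. We add a faint ripple to the desired field to obtain a field $V$, and align the display with the streamlines of $V-U$. Then $V$ fits the measurements exactly, and we show that the smoothest field that does so is close to $V$. ∎

Every continuous field on a compact set is a uniform limit of fields in $H$. So, by (2), a rigid translation can be computed as a rotation, an expansion, or a reversed motion of any speed, to any accuracy on any bounded region.

### 4.3 The Gaussian with Limited Data

Large errors need a great deal of data. For the Gaussian interaction, let $R(M)$ be the error radius over displays of mass at most $M\sigma^2$. For a contour, this means total length at most $M\lambda\sigma^2$.

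**THEOREM 4.** For the Gaussian interaction and all $M\ge2$,
$$R(M)\asymp\sqrt{\log M},$$
both for contours and for images.

*Proof.* See appendix E. ∎

## 5 Discussion

The penalty on speed does slow the motion in an averaged sense. Testing the Euler–Lagrange equation of (3) against $v$ and applying the Cauchy–Schwarz inequality gives $\int v^Td\mu\,v\le\int U^Td\mu\,U$. Our results show how little this says about individual points. First-order smoothing allows twice the true speed, and Gaussian smoothing allows any speed. The very slow growth in theorem 4 is consistent with the good behavior reported in [1].

Yuille and Grzywacz give two conditions on the coefficients: $c_0$ must be positive, and some derivative beyond the first must appear. Condition (8) is a natural third. It admits all operators of finite order and some of infinite order.

The results have limits. Our extremal displays are finely tuned, and we make no claim about how people would see them. The contours have many pieces, and, as in equation (10) of [1], no velocity is measured at their endpoints. We have not treated a single closed contour with fixed $\lambda$. Finally, the two sides of (7) need not be comparable when $p$ is nearly quadratic over many octaves, although they are always finite or infinite together.

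## Appendix A

In all the appendices the operator is of higher order, so (3) makes sense for any finite, compactly supported, positive semidefinite matrix measure. An *array* is a finite sum $\mu=\sum m_in_in_i^T\delta_{x_i}$, with distinct points $x_i$, unit vectors $n_i$, and weights $m_i>0$. We first show that arrays can stand in for displays.

**LEMMA 1.** The percept of an array is a limit in $H$ of percepts of contours of the same mass, and also of images of the same mass.

*Proof.* For contours, replace each atom by disjoint segments normal to $n_i$, of total length $\lambda m_i$, within distance $\rho$ of $x_i$. For images, replace it by the multiple of
$$a\big((x-x_i)/\rho\big)\,\sin\big(n_i\cdot(x-x_i)/\rho^2\big)$$
that has mass $m_i$, where $a$ is a fixed bump function.

In both cases the measures converge weakly to $\mu$ as $\rho\to0$. By the Arzelà–Ascoli theorem, the linear and quadratic parts of the data term converge uniformly on the unit ball of $H$. The quadratic part of $E$ dominates $\|\cdot\|^2$, so the minimizers converge in $H$. ∎

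Write $g\wedge f=g_1f_2-g_2f_1$.

**LEMMA 2.** Let $V\in H$, and let $P$ be the orthogonal projection of $H$ onto
$$H_V=\{g\in H:\ g\wedge(V-U)=0\text{ everywhere}\}.$$
Then $V-PV$ is a limit in $H$ of percepts of arrays.

*Proof.* Suppose an array has $n_i\perp V(x_i)-U$ for all $i$. Then $E(V)=\|V\|^2$. By (4), its percept $v=V+g$ satisfies
$$\|g\|^2+\sum_i m_i\,(n_i\cdot g(x_i))^2\le\|V\|^2 . \tag{A1}$$
The field $V-PV$ also fits the data exactly, so $\|v\|\le\|V-PV\|$.

Choose a sequence $x_i$ dense in $\{V\ne U\}$, and give its first $j$ points weight $j$. By (A1), every weak limit point of the percepts as $j\to\infty$ lies in $V+H_V$. The unique element of least norm in this affine space is $V-PV$. The percepts therefore converge to it weakly, and their norms converge to its norm. ∎

## Appendix B

We prove the upper bound in (7) for every measure $\mu$ allowed in appendix A. We may assume $\ell<\infty$ and $x=0$.

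Fix unit vectors $u,\nu$, and let $\mathcal P(\xi)=\sum c_m(\xi\cdot\xi)^m$ for $\xi\in\mathbb C^2$. For $z\in\mathbb C$, define a form on the complexification of $H$ by
$$\mathcal B_z(f,g)=\frac1{4\pi^2}\int\mathcal P(\omega+z\nu)\,\hat f\cdot\overline{\hat g}\,d\omega+\int\bar g^{\,T}d\mu\,f .$$
Since the coefficients are nonnegative,
$$|\mathcal P(\omega+z\nu)-\mathcal P(\omega)|\le p(|\omega|+|z|)-p(|\omega|)\le(e^{\ell|z|}-1)\,p(|\omega|).$$
Thus $\mathcal B_z$ is bounded and holomorphic in $z$, and
$$\operatorname{Re}\mathcal B_z(f,f)\ge(2-e^{\ell|z|})\|f\|^2 .$$

For $\ell|z|<\log2$, the Lax–Milgram theorem gives a unique $K_z$ with $\mathcal B_z(K_z,g)=u\cdot\bar g(0)$ for all $g$. It is holomorphic in $z$, and by (2),
$$\|K_z\|\le\sqrt{G(0)}\,/\,(2-e^{\ell|z|}).$$

Put $K=K_0$. For real $z$, multiplication by $e^{iz\nu\cdot x}$ is a bijection of the space, and
$$\mathcal B_z(f,g)=\mathcal B_0(e^{iz\nu\cdot x}f,\,e^{iz\nu\cdot x}g).$$
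Hence $K_z(x)=e^{-iz\nu\cdot x}K(x)$. By analytic continuation at each $x$, this also holds at $z=i/(2\ell)$. Therefore
$$\|e^{\nu\cdot x/(2\ell)}K\|_2\le3\sqrt{G(0)} .$$
The integral of $e^{-\nu\cdot x/\ell}$ over the right-angled sector with axis $\nu$ is $2\ell^2$. The Cauchy–Schwarz inequality on four such sectors gives
$$\|K\|_1\le12\sqrt2\,\ell\sqrt{G(0)} . \tag{A2}$$

The equation for $K$ reads $p\hat K+\widehat{\mu K}=u$. Every term is continuous, so at $\omega=0$ we get $\int K\,dx+\int d\mu\,K=u$. The percept satisfies $\mathcal B_0(v,g)=\int g^Td\mu\,U$ for real $g$. Taking $g=K$ gives $u\cdot v(0)=\int K^Td\mu\,U$. Hence
$$u\cdot(v(0)-U)=-U\cdot\int K\,dx .$$
Since $u$ is arbitrary and $12\sqrt2/\sqrt{2\pi}<7$, the bound follows from (A2) and (2).

## Appendix C

We prove the lower bound in (7). The main tool recovers a function from its product with a ripple, using only the outer sidebands.

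**LEMMA 3.** Let $Q\in L^2$, let $k,s_0>0$, and put $Y=Q\cos kx_1\cos kx_2$. Let
$$\Omega=\{\omega:\ |\omega_1|\ge k,\ |\omega_2|\ge k,\ |\omega_1|+|\omega_2|\ge2k+s_0\}.$$
Then
$$\|\hat Q\|_1\le Cs_0\|Q\|_2+4\int_\Omega\frac{|\omega|^2}{2k^2}\,|\hat Y(\omega)|\,d\omega .$$

*Proof.* The region $|\omega_1|+|\omega_2|\le s_0$ contributes the first term, by the Cauchy–Schwarz inequality.

Next, $4\hat Y(\omega+(k,k))$ is the sum of the values of $\hat Q$ at the four points $\omega+\{0,2k\}^2$. So the sum
$$4\sum_{0\le i,j<N}(-1)^{i+j}\,\hat Y\big(\omega+((2i+1)k,(2j+1)k)\big)$$
telescopes to $\hat Q(\omega)$ plus three signed translates of $\hat Q$ by at least $2Nk$. These translates tend to zero locally in $L^1$. Hence $|\hat Q|$ is bounded almost everywhere by the infinite sum of the absolute values.

Integrate this bound over the part of the first quadrant where $\omega_1+\omega_2\ge s_0$. All arguments of $\hat Y$ lie in $\Omega$, and a point $\xi$ occurs at most $\xi_1\xi_2/k^2\le|\xi|^2/(2k^2)$ times. The other quadrants follow by reflection. ∎

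Fix $t,T>0$, and put $L=p'(T)/p(T)$ and $d=TL$. We must show that $R\ge cLt/\sqrt{p(t)}$.

First suppose $d<8$. If $t\le T$, then $Lt<8$. If $y=t^2/T^2\ge1$, convexity of $p$ as a function of $t^2$ gives $p(t)\ge1+d(y-1)/2$. Hence
$$\frac{L^2t^2}{p(t)}\le\frac{d^2y}{1+d(y-1)/2}\le\max(d^2,2d)\le64 .$$
Percepts vanish at infinity, so $R\ge1$, and this case is settled.

Now suppose $d\ge8$. Fix once and for all a Schwartz function $\chi\ge0$ with $\chi(0)=1$, whose Fourier transform is nonnegative and supported in the unit disk. Then $\chi\le1$. Write $\chi_L(x)=\chi(x/L)$, and define $k$ and $T'$ by $\sqrt2k=T'=T-1/L$.

For a small absolute constant $\delta\in(0,1)$, chosen below, set
$$\phi=\frac{\delta Lt}{\sqrt{p(t)}}\,\chi(tx),\qquad \epsilon=\frac{\delta}{\sqrt{p(T)}},\qquad h=\epsilon\,\chi_L\cos kx_1\cos kx_2,$$
and let $V=(\phi,h)$. The spectra of $\phi$ and $h$ lie in the disks of radii $t$ and $T$. Hence $\|V\|\le C\delta L$. Note that $V-U=(1+\phi,h)$.

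Let $g\in H$ satisfy $\|g\|\le\|V\|$, and put
$$q=\frac{g_1}{1+\phi},\qquad r=g_2-qh .$$
Apply lemma 3 with $Q=\chi_L^2q$ and $s_0=\delta^{-1/2}/L$. The first term of the lemma is at most $C\sqrt\delta$, since $\|Q\|_2\le\|g\|$. In the second term,
$$Y=\epsilon^{-1}(\chi_Lg_2-\chi_Lr).$$

The transform of $\chi_Lg_2$ is an average of translates of $\hat g_2$ by at most $1/L$. By the Cauchy–Schwarz inequality, its contribution is at most $C\epsilon^{-1}\|g\|\sqrt J$, where
$$J=\int_\Omega\frac{(|\omega|/T')^4}{p(|\omega|-1/L)}\,d\omega .$$

On $\Omega$ we have $|\omega|\ge T'$, so $(|\omega|-1/L)/T\ge(1-2/d)|\omega|/T'$. By (6),
$$p(|\omega|-1/L)\ge c\,p(T)\,(|\omega|/T')^d .$$
Put $s=|\omega_1|+|\omega_2|-2k$. Then $|\omega|/T'\ge1+s/(2k)\ge1+Ls/(2d)$. Bernoulli's inequality gives $(|\omega|/T')^{(d-4)/4}\ge Ls/16$. The area element on $\Omega$ is $4s\,ds$, and so
$$J\le\frac C{p(T)}\int_{s_0}^\infty\frac{s\,ds}{(Ls)^4}\le\frac{C\delta}{p(T)L^2}.$$
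Thus this contribution is also at most $C\sqrt\delta$.

Since $Q$ is continuous, $|q(0)|=|Q(0)|\le\|\hat Q\|_1/4\pi^2$. Fixing $\delta$ small enough, we obtain
$$|q(0)|\le\frac14+\frac{C}{\epsilon T'^2}\int|\omega|^2\,|\widehat{\chi_Lr}|\,d\omega . \tag{A3}$$
Whenever $|q(0)|\le1/2$, the field $v=V+g$ satisfies
$$(v-U)_1(0)=(1+\phi(0))(1+q(0))\ge\frac{\delta Lt}{2\sqrt{p(t)}} . \tag{A4}$$

Take $g=-PV$, with $P$ as in lemma 2. Then $r=0$, so (A4) holds. By lemmas 1 and 2, $v$ is a uniform limit of percepts of contours, and of images. Taking the supremum over $t$ and $T$ completes the proof.

## Appendix D

We prove theorem 3. We use three classical facts [15].

- If a quotient of entire functions of exponential type is entire, it is of exponential type (Lindelöf).
- An entire function of exponential type that is square integrable on the real line has compact spectrum (Paley–Wiener).
- For nonzero compactly supported integrable functions on the line, the right endpoints of the supports add under convolution (Titchmarsh).

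The last step of the proof resembles the uniqueness arguments for zero crossings in [16, 17].

*The target field.* Consider fields $\phi=(\phi_1,\phi_2)$ with $\hat\phi\in C_c^\infty$ supported in some disk $|\omega|\le b$. Put $f=\phi-U=(1+\phi_1,\phi_2)$. We require, for every rational $y$, that

1. the spectrum of $f_2(\cdot,y)$ has right endpoint $b$;
2. the entire functions $f_1(\cdot,y)$ and $f_2(\cdot,y)$ have no common complex zero.

Such fields are dense in $H$. Indeed, start with any real field whose transform is in $C_c^\infty$, and take $b$ larger than the radius of its spectrum. Add to $\phi_2$ a small multiple of a function whose transform is smooth, radial, positive for $|\omega|<b$, and zero elsewhere. For each $y$, the transform of $\phi_2(\cdot,y)$ is then positive just below $b$. This gives the first property.

Next replace $\phi_1$ by $\alpha\phi_1$, with $\alpha$ near $1$. The functions $f_2(\cdot,y)$, for rational $y$, have countably many zeros in all. Each zero excludes at most one $\alpha$, so the second property can be arranged too.

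It now suffices to approximate such a $\phi$ by percepts.

*The ripple.* Since $\ell=\infty$, there is a sequence $T\to\infty$ along which $L=p'(T)/p(T)\to\infty$. With $\chi$ as in appendix C, set
$$\Lambda=L^{1/8},\qquad k=T-1/\Lambda,\qquad\epsilon=L^{-1/4}p(T)^{-1/2}.$$
Let $\theta_1=(1,0)$ and $\theta_{2},\theta_3=(1,\pm1)/\sqrt2$. Define
$$V^T=\phi+\epsilon\chi_\Lambda\,\big(\cos k\theta_1\!\cdot x,\ \ \cos k\theta_2\!\cdot x+\cos k\theta_3\!\cdot x\big).$$
(In this appendix the superscript $T$ is an index.) The added field has spectrum in $|\omega|\le T$, so its norm is at most $CL^{-1/8}$. Thus $V^T\to\phi$ in $H$.

Let $g^T$ be the projection of $V^T$ onto $H_{V^T}$. We will show that $g^T\to0$ weakly. Then $\|g^T\|^2=\langle g^T,V^T\rangle\to0$, so $V^T-g^T\to\phi$, and lemmas 1 and 2 finish the proof.

*The spectrum of a limit.* Let $g$ be a weak limit of a subsequence of the bounded sequence $g^T$. The convergence is bounded and locally uniform. The condition $g^T\in H_{V^T}$ reads
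$$\chi_\Lambda\big(g_2^T\cos k\theta_1\!\cdot x-g_1^T\cos k\theta_2\!\cdot x-g_1^T\cos k\theta_3\!\cdot x\big)=\epsilon^{-1}\,g^T\wedge f . \tag{A5}$$
Since $\epsilon\to0$, we have $g\wedge f=0$.

Fix $j\in\{1,2,3\}$ and $\eta>0$. Let $\hat\zeta$ be smooth and compactly supported in $\theta_j\cdot\omega>b+2\eta$. Take the $L^2$ inner product of (A5) with $e^{ik\theta_j\cdot x}\zeta$.

The field $fe^{ik\theta_j\cdot x}\zeta$ has fixed $L^2$ norm, and for large $T$ its spectrum lies in $|\omega|\ge T+\eta$. By convexity, $p(T+\eta)\ge\eta Lp(T)$. The right side is therefore
$$O\big(\epsilon^{-1}p(T+\eta)^{-1/2}\big)=O(L^{-1/4}).$$

On the left, expand the cosines into exponentials. All terms but one tend to zero by the Riemann–Lebesgue lemma. The remaining term tends to $\frac12\int g_2\bar\zeta$ if $j=1$, and to $-\frac12\int g_1\bar\zeta$ otherwise. These integrals must vanish.

Since $g$ is real, it follows that $g_2$ has spectrum in the strip $|\omega_1|\le b$. Likewise $g_1$ has spectrum in the square $|\theta_2\cdot\omega|\le b$, $|\theta_3\cdot\omega|\le b$.

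*The limit vanishes.* Restrict all functions to a line $x_2=y$ with $y$ rational. Since $\hat g\in L^1$, the restrictions of $g_1$ and $g_2$ are entire of exponential type, and that of $g_2$ has spectrum in $[-b,b]$. The restriction of $g_1$ is square integrable, since $\hat g_1\in L^2$ has compact support.

The identity $g_1f_2=g_2f_1$ extends to the complex plane. As $f_1$ and $f_2$ have no common zero, $g=qf$ for an entire function $q$, which is of exponential type. On the real line $q$ is real. It is also square integrable there, because $f_1\to1$ at infinity.

If $q\ne0$, its spectrum is therefore compact and symmetric, with right endpoint $\beta>0$. By Titchmarsh's theorem, the spectrum of $g_2=qf_2$ then reaches $b+\beta$, which is a contradiction. So $g$ vanishes on every rational horizontal line, and by continuity $g=0$.

## Appendix E

We prove theorem 4. By scaling, take $\sigma=1$.

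*Upper bound.* Let $\tilde G$ be the interaction of the Gaussian operator truncated at order $n\ge32$, and write $\exp_n(s)=\sum_{m\le n}s^m/m!$. Then
$$\Delta:=\sup|\tilde G-G|\le\frac1{2\pi}\int_0^\infty\Big(\frac1{\exp_n(s)}-e^{-s}\Big)ds .$$
For $s\le n/8$ the integrand is at most $s^{n+1}/(n+1)!\le(e/8)^{n+1}$. For $s\ge n/8$ it is at most $(j/s)^j$, where $j=\lfloor n/16\rfloor$. Hence $\Delta\le Ce^{-cn}$.

Let $\mu$ have mass at most $M$. On $L^2(\mu)$, with squared norm $\int f^Td\mu\,f$, the operator $\mathcal Gf=G*(\mu f)$ is positive semidefinite. The percept is
$$v=G*\big(\mu\,(1+\mathcal G)^{-1}U\big).$$
The same formula with $\tilde G$ gives the percept $\tilde v$ for the truncated operator.

The total variation of $\mu f$ is at most $\sqrt M\|f\|_{L^2(\mu)}$. Consequently the two operators on $L^2(\mu)$ differ in norm by at most $M\Delta$. Since $\|U\|_{L^2(\mu)}\le\sqrt M$, the resolvent identity gives
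$$\sup|v-\tilde v|\le M\Delta+G(0)M^2\Delta .$$
This is at most $1$ for a suitable $n\le C\log M$. By appendix B, $|\tilde v-U|\le C\sqrt n$. Therefore $R(M)\le C\sqrt{\log M}$.

*Lower bound.* Since $R(M)\ge1$, we may assume that $M$ is large. Use the field $V$ of appendix C with $t=1$ and $T$ large. Here
$$L=T,\qquad d=T^2,\qquad\epsilon=\delta e^{-T^2/4}.$$

Put $\eta=e^{-T^2}$. Form an array on the points of $\eta\mathbb Z^2$ in the disk $|x|\le2/\eta$, with weights $\eta^{-2}$ and with normals perpendicular to $V-U$. Its mass is at most $Ce^{6T^2}$. Write its percept as $V+g$, and define $q$ and $r$ as in appendix C.

By (A1), $\|g\|\le\|V\|\le CT$, and $|n_i\cdot g(x_i)|\le CT\eta$ at every point of the array. Since $|h|\le1\le1+\phi$, we have $|r(x_i)|\le2|n_i\cdot g(x_i)|$.

The Gaussian norm controls the Sobolev norm $W^{8,2}$, and the derivatives of $h/(1+\phi)$ up to order eight are bounded by $T^C$. Thus $r$ and $\chi_Lr$ have $W^{8,2}$ norms at most $T^C$. In particular $r$ has Lipschitz constant at most $T^C$, so $|r|\le T^C\eta$ for $|x|\le1/\eta$. Outside this disk $\chi_L\le CT\eta$. It follows that $\|\chi_Lr\|_2\le T^C\eta$.

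By the Cauchy–Schwarz inequality and interpolation,
$$\int|\omega|^2|\widehat{\chi_Lr}|\le C\|\chi_Lr\|_{W^{4,2}}\le C\|\chi_Lr\|_2^{1/2}\,\|\chi_Lr\|_{W^{8,2}}^{1/2}\le T^Ce^{-T^2/2}.$$
The last term of (A3) is therefore at most $T^Ce^{-T^2/4}$. For large $T$ we get $|q(0)|\le1/2$, and (A4) gives an error of at least $cT$.

Choose $T=\sqrt{(\log M)/7}$, so that the mass is at most $M$. Lemma 1 transfers the bound to contours and to images. Hence $R(M)\ge c\sqrt{\log M}$.

## References

1. A.L. Yuille and N.M. Grzywacz, "A mathematical analysis of the motion coherence theory," *Intern. J. Computer Vision* 3:155–175, 1989.
2. B.K.P. Horn and B.G. Schunck, "Determining optical flow," *Artificial Intelligence* 17:185–203, 1981.
3. E.C. Hildreth, *The Measurement of Visual Motion.* MIT Press: Cambridge, MA, 1984.
4. K. Nakayama and G.H. Silverman, "The aperture problem—I. Perception of nonrigidity and motion direction in translating sinusoidal lines," *Vision Research* 28:739–746, 1988.
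5. Y. Weiss and E.H. Adelson, "Slow and smooth: A Bayesian theory for the combination of local motion signals in human vision," A.I. Memo 1624, MIT, 1998.
6. Y. Weiss, E.P. Simoncelli, and E.H. Adelson, "Motion illusions as optimal percepts," *Nature Neuroscience* 5:598–604, 2002.
7. C. Schnörr, "Determining optical flow for irregular domains by minimizing quadratic functionals of a certain class," *Intern. J. Computer Vision* 6:25–38, 1991.
8. T. Hangelbroek, F.J. Narcowich, and J.D. Ward, "Kernel approximation on manifolds I: Bounding the Lebesgue constant," *SIAM J. Math. Anal.* 42:1732–1760, 2010.
9. R.B. Platte and T.A. Driscoll, "Polynomials and potential theory for Gaussian radial basis function interpolation," *SIAM J. Numer. Anal.* 43:750–766, 2005.
10. M.L. Stein, "When does the screening effect hold?" *Ann. Statist.* 39:2795–2819, 2011.
11. D. Cai, E. Chow, and Y. Xi, "Posterior covariance structures in Gaussian processes," arXiv:2408.07379, 2024.
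12. T. Karvonen and C.J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.
13. B. Misra and E.C.G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Math. Phys.* 18:756–763, 1977.
14. J.M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.* 34:251–270, 1973.
15. B.Ya. Levin, *Lectures on Entire Functions.* American Mathematical Society: Providence, RI, 1996.
16. B.F. Logan, "Information in the zero crossings of bandpass signals," *Bell Syst. Tech. J.* 56:487–510, 1977.
17. S.R. Curtis, S. Shitz, and A.V. Oppenheim, "Reconstruction of nonperiodic two-dimensional signals from zero crossings," *IEEE Trans. Acoust. Speech Signal Process.* 35:890–893, 1987.
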